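# A short proof of BIC consistency for the adaptive nuclear norm regularized trace regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shang, Kong and Ma proposed a Bayesian information criterion (BIC) for the adaptive nuclear norm regularized trace regression. Their main theorem says that an underfitted or overfitted tuning parameter loses to a reference sequence with probability tending to one. We give a short, self-contained proof under the same conditions. The model solution is a proximal map of the least squares estimator. This bounds the degrees of freedom without computing them, and two elementary inequalities control the residual. The degrees of freedom are taken as originally defined, by Stein's divergence; an example shows that the closed form printed for them cannot be used in its place. As a separate addition, we prove that a minimizer of BIC has the true rank with probability tending to one.

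*Keywords*: Tuning parameter selection, Adaptive nuclear norm, Bayesian information criterion, Degrees of freedom, Proximal map

*MSC codes (2020)*: 62J07, 62H12, 90C25

## 1 Introduction

Nuclear norm regularization is a standard way to estimate a low rank coefficient matrix, but it need not recover the true rank. Bach [1] therefore introduced an adaptive version, weighted by the least squares estimator. He proved that it is rank consistent when the tuning parameter decays at a suitable rate. In practice this parameter has to be chosen from the data.

We first review related work on this choice. For vector models, Wang et al. [11] proved the consistency of BIC for SCAD by comparing underfitted and overfitted parameters with a reference sequence. Wang and Leng [10] treated the adaptive Lasso after rewriting the loss as a quadratic form around the unpenalized estimator. We use both devices. For matrix models, Zhou and Li [13] derived degrees of freedom under an orthonormal design, and Vaiter et al. [9] gave divergence formulas for partly smooth regularizers. Mendes and Pinto [3] studied a criterion based on subspace compatibility constants. The closest work is that of Shang, Kong and Ma [6], who stated the consistency of BIC for Bach's model in [6, Theorem 3.2]. Their argument rests on Bach's consistency theorem and on a closed form for the degrees of freedom, derived by several pages of matrix calculus.

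In this paper, we prove that theorem without either ingredient. The excess residual $\rho_\lambda$ over least squares lies between $\min\{\lambda,1\}$ and $\lambda+n^{-1/2}$, up to bounded factors. The degrees of freedom lie in $[0,p_1p_2]$. These two facts settle every $\lambda>0$, and a dimension count settles $\lambda=0$. The bound on the degrees of freedom is a known consequence of the firm nonexpansiveness of proximal maps [4]; see Tibshirani and Taylor [8] for the Lasso and Bellec and Zhang [2] for general convex penalties. We include its short proof.

This paper is organized as follows. Section 2 presents the model and its optimality condition. Section 3 completes the proof of the main theorem. The next two sections are supplements: Section 4 treats the data-driven minimizer of BIC, and Section 5 gives the example on the closed form. Section 6 concludes.

*Notations*: We write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\sigma_j(A)$ is the $j$th largest singular value. The dimensions $p_1,p_2$ are fixed, and $d=p_1p_2$. Asymptotic statements are made on events that do not depend on $\lambda$ and whose probability tends to one. The relation $a\lesssim b$ means $a\le K_nb$, where $K_n=O_p(1)$ depends neither on $\lambda$ nor on a direction of differentiation. The relation $a\asymp b$ means $a\lesssim b\lesssim a$.

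## 2 Preliminaries

This section rewrites the model as a proximal map and records its basic properties.

### 2.1 Model Analysis

We observe $y_i=\langle X_i,B^*\rangle+\epsilon_i$ for $i=1,\dots,n$, with $X_i,B^*\in\mathbb R^{p_1\times p_2}$. Define
$$SA=\frac1n\sum_{i=1}^n\langle X_i,A\rangle X_i,\qquad \langle A,A'\rangle_n=\langle SA,A'\rangle,\qquad \|A\|_n^2=\langle A,A\rangle_n .$$
Let $Z$ be the least squares estimator and $\hat\sigma^2$ its mean squared residual. We work on the event that $S$ is invertible and $Z$ has full rank.

Let $Z=U\operatorname{Diag}(s)V^\top$ be a full singular value decomposition. Pad $s$ with entries $n^{-1/2}$ to length $p_1$ or $p_2$ as needed. For $\gamma\in(0,1]$, Bach's weights are
$$W_1=U\operatorname{Diag}(s)^{-\gamma}U^\top,\qquad W_2=V\operatorname{Diag}(s)^{-\gamma}V^\top .$$
With $J(B)=\|W_1BW_2\|_*$, his estimator is
$$\hat B(\lambda)=\arg\min_B\Big\{\frac1{2n}\sum_{i=1}^n(y_i-\langle X_i,B\rangle)^2+\lambda J(B)\Big\}.\tag{1}$$
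By Pythagoras' theorem, the mean squared residual of any $B$ is $\hat\sigma^2+\|Z-B\|_n^2$. Hence $\hat B(\lambda)=\Phi_\lambda(Z)$, where
$$\Phi_\lambda(Z')=\arg\min_B\Big\{\tfrac12\|Z'-B\|_n^2+\lambda J(B)\Big\}\tag{2}$$
and the weights are held fixed as $Z'$ varies. Put
$$r_\lambda=\operatorname{rank}\hat B(\lambda),\qquad \rho_\lambda=\|Z-\hat B(\lambda)\|_n .$$

### 2.2 Basic Results

For $\lambda>0$, attach to each argument $Z'$ the matrices
$$B=\Phi_\lambda(Z'),\qquad C=W_1BW_2,\qquad E=S(Z'-B),\qquad G=\lambda^{-1}W_1^{-1}EW_2^{-1}.$$
The argument is $Z$ unless we say otherwise. The optimality condition of (2) says that $G$ is a subgradient of the nuclear norm at $C$ (see [12]), that is,
$$\|G\|_2\le1,\qquad \langle G,C\rangle=\|C\|_* .\tag{3}$$

**Proposition 2.1.** *If $C=\sum_i b_iu_iv_i^\top$ is a singular value decomposition with all $b_i>0$, then $Gv_i=u_i$ and $G^\top u_i=v_i$. Consequently,*
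$$C=GG^\top C=CG^\top G=GC^\top G.\tag{4}$$
*Moreover, the solutions $B,B'$ at two arguments $Z,Z'$ satisfy*
$$\|B-B'\|_n^2\le\langle Z-Z',B-B'\rangle_n .\tag{5}$$

*Proof.* By (3), $\sum_i b_iu_i^\top Gv_i=\sum_i b_i$ and $u_i^\top Gv_i\le1$. So every $u_i^\top Gv_i$ equals one, which gives the first claim and (4). Also by (3), both $\langle G-G',C\rangle$ and $\langle G'-G,C'\rangle$ are nonnegative. Their sum is $\lambda^{-1}\langle E-E',B-B'\rangle$, and (5) follows. ∎

## 3 Bayesian Information Criterion

In this section, we define the criterion and prove the main theorem.

As in the proof of [6, Theorem 3.1], the degrees of freedom are estimated by Stein's divergence [7], with the weights held fixed:
$$\widehat{\mathrm{df}}_\lambda=\sum_{k=1}^n\frac{\partial\langle X_k,\hat B(\lambda)\rangle}{\partial y_k}.\tag{6}$$
Let $H$ be the Jacobian of $\Phi_\lambda$ at $Z$. A dot denotes the derivative in a direction $A$, so that $\dot B=HA$ and $\dot E=S(A-HA)$.

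**Lemma 3.1.** *For every $A$, we have $\|HA\|_n\le\|A\|_n$ and $\langle HA,A\rangle_n\ge0$. Moreover,*
$$0\le\widehat{\mathrm{df}}_\lambda=\operatorname{tr}H\le\operatorname{rank}H\le d,\qquad \widehat{\mathrm{df}}_0=d .$$

*Proof.* Since $\partial Z/\partial y_k=S^{-1}X_k/n$, the sum (6) equals $\operatorname{tr}(HS^{-1}S)=\operatorname{tr}H$. For $\lambda=0$, $H$ is the identity. For $\lambda>0$, (5) gives $\|HA\|_n^2\le\langle HA,A\rangle_n$, which implies the first two claims. Take a $\langle\cdot,\cdot\rangle_n$-orthonormal basis extending one of the range of $H$. The diagonal entries of $H$ lie in $[0,1]$, and they vanish at the added basis vectors. ∎

**Remark 3.1.** By (5), $\Phi_\lambda$ is Lipschitz, hence differentiable almost everywhere. If $Z$ is an exceptional point, let $\widehat{\mathrm{df}}_\lambda$ be any limit of Jacobian traces at points tending to $Z$. Each bound on $\widehat{\mathrm{df}}_\lambda$ below is deduced from (3) and from conditions on $B,E,G$ that persist near $Z$, after doubling constants. So we may assume differentiability in the proofs.

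The criterion of [6] is, for $\lambda\ge0$,
$$\mathrm{BIC}_\lambda=\log(\hat\sigma^2+\rho_\lambda^2)+\widehat{\mathrm{df}}_\lambda\frac{\log n}{n}.$$
The conditions are also those of [6].

- (C1) The pairs $(X_i,y_i)$ are independent copies of $(X,y)$, with $\|X\|_F=1$ and finite fourth moments.
- (C2) Given the design, $y_i$ has mean $\langle X_i,B^*\rangle$ and variance $\sigma^2>0$. The rank $r^*$ of $B^*$ satisfies $0<r^*<\min\{p_1,p_2\}$.
- (C3) $\Sigma=\mathrm E\big(\operatorname{vec}(X)\operatorname{vec}(X)^\top\big)$ is positive definite.
- (C4) The error is $N(0,\sigma^2)$ and independent of $X$.

**Remark 3.2.** Under these conditions, $S\to\Sigma$ and $\hat\sigma^2\to\sigma^2$ in probability, so $\|\cdot\|_n\asymp\|\cdot\|_F$. Given the design, $Z$ is Gaussian with mean $B^*$ and covariance $\sigma^2S^{-1}/n$. Thus $Z$ has full rank almost surely, and $\|Z-B^*\|_F\lesssim n^{-1/2}$. Weyl's inequality then gives
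$$s_j\asymp1\quad(j\le r^*),\qquad s_j\lesssim n^{-1/2}\quad(j>r^*).\tag{7}$$
In particular, $\|W_1^{-1}\|_2+\|W_2^{-1}\|_2\lesssim1$.

Replace every matrix $A$ by $U^\top AV$. This preserves norms, ranks and BIC, and makes $Z,W_1,W_2$ diagonal. Split matrices into blocks $A_{11},A_{12},A_{21},A_{22}$, with $A_{11}$ of size $r^*\times r^*$. Let $D=Z_{11}$, and let $Z_*$ have $D$ as its only nonzero block. Then $\|Z-Z_*\|_n\lesssim n^{-1/2}$.

The next lemma controls the first term of BIC.

**Lemma 3.2.** *Under (C1)–(C4), simultaneously for all $\lambda\ge0$,*
$$\min\{\lambda,1\}\lesssim\rho_\lambda\lesssim\lambda+n^{-1/2}.$$

*Proof.* Since $\rho_0=0$, let $\lambda>0$. If $B=0$, then $\rho_\lambda=\|Z\|_n\gtrsim1$. Otherwise, (3) and the boundedness of the inverse weights give
$$\lambda\|B\|_n\lesssim\lambda J(B)=\langle Z-B,B\rangle_n\le\rho_\lambda\|B\|_n .$$
This proves the lower bound.

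For the upper bound, note that $J(B)\ge\operatorname{tr}C_{11}=\operatorname{tr}(D^{-2\gamma}B_{11})$ and $J(Z_*)=\operatorname{tr}D^{1-2\gamma}$. Comparing the objective (2) at $B$ and at $Z_*$ yields
$$\rho_\lambda^2\le\|Z-Z_*\|_n^2+2\lambda\operatorname{tr}\big(D^{-2\gamma}(Z-B)_{11}\big)\lesssim n^{-1}+\lambda\rho_\lambda .$$
Solving for $\rho_\lambda$ finishes the proof. ∎

The following lemma is needed in the main theorem only for $\lambda=0$. Let $d^*=d-(p_1-r^*)(p_2-r^*)$, so that $d^*\le d-1$.

**Lemma 3.3.** *Under (C1)–(C4), if $\lambda_nn^{1/2+\gamma/2}\to\infty$, then $r_{\lambda_n}\le r^*$ and $\widehat{\mathrm{df}}_{\lambda_n}\le d^*$ with probability tending to one.*

*Proof.* For any $\lambda>0$, (7) shows that the last $p_1-r^*$ rows of $G$ have norm $\lesssim n^{-\gamma/2}\rho_\lambda/\lambda$. By Lemma 3.2,
$$\sigma_{r^*+1}(G)\lesssim n^{-\gamma/2}\big(1+n^{-1/2}\lambda^{-1}\big).\tag{8}$$
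At $\lambda_n$ the right side tends to zero. So $P=I-GG^\top$ and $Q=I-G^\top G$ have ranks at least $p_1-r^*$ and $p_2-r^*$.

By (4), $PC=0$ and $CQ=0$. The first identity gives $r_{\lambda_n}\le r^*$. Differentiating it and multiplying on the right by $Q$ gives $P\dot CQ=0$. Thus the range of $H$ lies in the kernel of $A\mapsto PW_1AW_2Q$, which has dimension at most $d^*$. Now apply Lemma 3.1. ∎

Let $\Omega_-=\{\lambda:0<r_\lambda<r^*\}$ and $\Omega_+=\{\lambda:r_\lambda>r^*\}$ be the underfitted and overfitted sets. We now prove [6, Theorem 3.2]. The restriction of $\lambda$ to these sets turns out to be unnecessary.

**Theorem 3.1.** *Assume (C1)–(C4), and let $\lambda_nn^{1/2+\gamma/2}\to\infty$ and $\lambda_nn^{1/2}\to0$. For every $\lambda\ge0$, and in particular for $\lambda\in\Omega_+\cup\Omega_-$,*
$$\lim_{n\to\infty}\mathrm P\big(\mathrm{BIC}_\lambda>\mathrm{BIC}_{\lambda_n}\big)=1 .$$

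*Proof.* Since $\log(1+x)\le x$, for all $\lambda,\mu\ge0$ we have
$$\mathrm{BIC}_\lambda-\mathrm{BIC}_\mu\ge\log\Big(1+\frac{\rho_\lambda^2}{\hat\sigma^2}\Big)-\frac{\rho_\mu^2}{\hat\sigma^2}+\big(\widehat{\mathrm{df}}_\lambda-\widehat{\mathrm{df}}_\mu\big)\frac{\log n}{n}.\tag{9}$$
Take $\mu=\lambda_n$. By Lemma 3.2, the second term is $O_p(1/n)$.

If $\lambda>0$, the first term is $\gtrsim1$ by Lemma 3.2. The third is at least $-d\log n/n$ by Lemma 3.1.

If $\lambda=0$, the first term is zero. The third is at least $(d-d^*)\log n/n\ge\log n/n$ by Lemmas 3.1 and 3.3.

In both cases the right side of (9) is positive with probability tending to one. ∎

## 4 Rank Selection Consistency

Theorem 3.1 concerns one $\lambda$ at a time. The conclusion drawn from it in [6], that the minimizer of BIC has the true rank, needs a comparison valid for all $\lambda$ at once. This section supplies one, with the reference value $\mu_n=n^{-1/2}(\log n)^{1/4}$. We first bound the weights from above, by a standard distance argument (see [5]).

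**Lemma 4.1.** *Under (C1)–(C4), $\|W_1\|_2+\|W_2\|_2\lesssim n^{\gamma/2}$.*

*Proof.* It suffices to show that the smallest singular value of $Z$ is $\gtrsim n^{-1/2}$. Work in the original coordinates and suppose, by symmetry, that $p_1\le p_2$. Since $\operatorname{tr}S=1$, the precision matrix of $Z$ given the design is at most $nI/\sigma^2$. Given also the other rows, row $i$ is therefore Gaussian with covariance at least $\sigma^2I/n$.

Let $h_i$ be the distance from row $i$ to the span of the others. Projecting on a unit normal to that span gives $\mathrm P(h_i\le tn^{-1/2})\le t/\sigma$ for $t>0$. Finally, every unit vector $x$ satisfies $\|x^\top Z\|\ge\max_i|x_i|h_i\ge p_1^{-1/2}\min_ih_i$. ∎

**Theorem 4.1.** *Under (C1)–(C4),*
$$\mathrm P\big(\mathrm{BIC}_\lambda>\mathrm{BIC}_{\mu_n}\text{ for all }\lambda\ge0\text{ with }r_\lambda\ne r^*\big)\to1 .$$
*Any data-driven $\lambda^*$ with $\mathrm{BIC}_{\lambda^*}\le\mathrm{BIC}_{\mu_n}$, in particular any minimizer of BIC, satisfies*
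$$\mathrm P(r_{\lambda^*}=r^*)\to1,\qquad \|\hat B(\lambda^*)-B^*\|_F=O_p\big(\sqrt{\log n/n}\big).$$

*Proof.* Use (9) with $\mu=\mu_n$, for which $n\rho_\mu^2\lesssim\sqrt{\log n}$. Together with Lemma 3.1, it gives $\rho_{\lambda^*}^2\lesssim\log n/n$, and hence the stated rate. It also excludes all $\lambda$ with $r_\lambda<r^*$, because for these $\rho_\lambda\gtrsim s_{r^*}\gtrsim1$.

For the overfitted case, set
$$\mathcal T=\begin{cases}\{A:A_{22}=0\},&\gamma<1/2,\\ \{A:A_{12}=0,\ A_{21}=0,\ A_{22}=0\},&\gamma\ge1/2.\end{cases}$$
By (9), it suffices to prove
$$\widehat{\mathrm{df}}_\mu\le\dim\mathcal T+o_p(1),\qquad \inf_{\lambda\in\Omega_+}\widehat{\mathrm{df}}_\lambda\ge\dim\mathcal T+1-o_p(1).\tag{10}$$
Directions $A$ will have $\|A\|_n=1$, so $\|\dot B\|_F+\|\dot E\|_F\lesssim1$ by Lemma 3.1. All $o_p(1)$ terms are uniform in $A$ and $\lambda$.

(a). *The upper bound.* For $\gamma<1/2$, this is Lemma 3.3. For $\gamma\ge1/2$, rewrite $C=GC^\top G$ at the parameter $\mu$ as
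$$\mu^2W_1^2BW_2^2=EB^\top E .$$
Here $\|E\|_F\lesssim\mu$ and $\|B\|_F\lesssim1$, so differentiation gives $\|W_1^2\dot BW_2^2\|_F\lesssim1/\mu$. By (7), every block of $\dot B$ except $\dot B_{11}$ has norm $\lesssim n^{-\gamma}/\mu\to0$. Thus $HA$ is within $o_p(1)$ of $\mathcal T$. Computing $\operatorname{tr}H$ in a $\langle\cdot,\cdot\rangle_n$-orthonormal basis extending one of $\mathcal T$ gives the first bound in (10).

Since $\widehat{\mathrm{df}}_0=d>\dim\mathcal T$, from now on let $\lambda\in\Omega_+$ be positive. Proposition 2.1 gives $\sigma_{r^*+1}(G)=1$, so (8) forces $\lambda\le n^{-1/2}$. By Lemma 3.2 and (3),
$$\|E\|_F+\|B-Z_*\|_F\lesssim n^{-1/2},\qquad \lambda\|C\|_*=\langle E,B\rangle\lesssim n^{-1/2}.\tag{11}$$

(b). *The component of $\dot E$ in $\mathcal T$ is $o_p(1)$.* Let $G',C'$ belong to another argument. In the notation of Proposition 2.1,
$$\|(G-G')v_i\|^2\le2-2u_i^\top G'v_i=2u_i^\top(G-G')v_i .$$
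Multiply by $b_i^2\le\|C\|_2\,b_i$ and sum over $i$. Since $\langle G-G',C'\rangle\le0$, we get
$$\|(G-G')C^\top\|_F^2\le2\|C\|_2\langle G-G',C\rangle\le2\|C\|_2\langle G-G',C-C'\rangle .$$
Passing to derivatives and using (11),
$$\|W_1^{-1}\dot EB^\top W_1\|_F^2\le2\lambda\|C\|_2\langle\dot E,\dot B\rangle\lesssim n^{-1/2}.$$
Multiply on the right by $W_1^{-1}$ and replace $B$ by $Z_*$ using (11). This gives $\|W_1^{-1}\dot EZ_*^\top\|_F\lesssim n^{-1/4}$. By (7) and Lemma 4.1,
$$\|\dot E_{11}\|_F\lesssim n^{-1/4},\qquad \|\dot E_{21}\|_F\lesssim n^{\gamma/2-1/4}.$$
The transposed argument gives $\|\dot E_{12}\|_F\lesssim n^{\gamma/2-1/4}$. The claim follows for both choices of $\mathcal T$.

(c). *One further direction.* Let $u$ be a unit vector in the column space of $C$, and let $v=G^\top u$. By (4), $v$ is a unit vector and $u^\top Gv=1$. By (3), this is the maximum of $u^\top G'v$ over all arguments, so $u^\top\dot Gv=0$. Equivalently,
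$$\langle\dot E,\Delta\rangle=0,\qquad\text{where}\quad \Delta=fg^\top,\quad f=\frac{W_1^{-1}u}{\|W_1^{-1}u\|},\quad g=\frac{W_2^{-1}v}{\|W_2^{-1}v\|}.$$
Note that $\|\Delta\|_F=1$. We choose $u$ so that the component of $\Delta$ in $\mathcal T$ is $o_p(1)$. Write $x^{(1)}$ for the first $r^*$ coordinates of a vector $x$, and $x^{(2)}$ for the rest.

If $\gamma\ge1/2$, choose $u$ with $u^{(1)}=0$, which is possible because $r_\lambda>r^*$. Then $\Delta_{11}=0$.

If $\gamma<1/2$, let $(b,u,v)$ be the $(r^*+1)$th singular triple of $C$. By (7), (11) and Lemma 4.1,
$$\|C_{11}^{-1}\|_2\lesssim1,\qquad \|C_{12}\|_2+\|C_{21}\|_2\lesssim n^{(\gamma-1)/2},\qquad b\le\|W_1(B-Z_*)W_2\|_2\lesssim n^{\gamma-1/2}\to0 .$$
The equations
$$C_{11}v^{(1)}=bu^{(1)}-C_{12}v^{(2)},\qquad C_{11}^\top u^{(1)}=bv^{(1)}-C_{21}^\top u^{(2)}$$
therefore give $\|u^{(1)}\|+\|v^{(1)}\|\lesssim n^{(\gamma-1)/2}$. The denominators of $f$ and $g$ are $\gtrsim n^{-\gamma/2}$ by Lemma 4.1. Hence $\|f^{(1)}\|+\|g^{(1)}\|\lesssim n^{\gamma-1/2}\to0$, as required.

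(d). *The lower bound.* By (c), the space $\mathcal T'=\mathcal T+\mathbb R\Delta$ has dimension $\dim\mathcal T+1$. Also, any $A\in\mathcal T'$ with $\|A\|_n=1$ has the form $T+c\Delta$, with $T\in\mathcal T$ and $\|T\|_F\lesssim1$. Differentiating in this direction, (b) and (c) give
$$1-\langle HA,A\rangle_n=\langle\dot E,A\rangle=\langle\dot E,T\rangle=o_p(1).$$
Compute $\operatorname{tr}H$ in a $\langle\cdot,\cdot\rangle_n$-orthonormal basis extending one of $\mathcal T'$. The remaining diagonal entries are nonnegative by Lemma 3.1, so the second bound in (10) follows. ∎

## 5 A Numerical Example

This section explains why we work with the definition (6). In [6, Theorem 3.1], the divergence (6) is evaluated as $\operatorname{tr}(M_r^+S)$ for an explicit matrix $M_r$. As printed, this expression is not equal to (6). For example, when $\Phi_\lambda$ vanishes near $Z$, the divergence is $0$, while the expression is $d$ by [6, Remark 3.1].

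For fixed $\lambda>0$, our proof of Theorem 3.1 works for any version of the degrees of freedom that is $O_p(1)$ at $\lambda$ and $\lambda_n$. That boundedness is what [6] asserts for the closed form. The full theorem, however, is false with the printed expression in place of (6), as the following exact computation shows.

Take $p_1=p_2=2$, $\gamma=1/4$ and $B^*=\Pi=e_1e_1^\top$, and let
$$\Sigma=\frac1{16}\begin{pmatrix}4&0&0&0\\0&4&-1&1\\0&-1&4&1\\0&1&1&4\end{pmatrix}.$$
This matrix is positive definite with trace one. Draw $\operatorname{vec}(X)$ from an orthonormal eigenbasis of $\Sigma$, with the eigenvalues as probabilities. With independent Gaussian errors, (C1)–(C4) hold.

By Lemmas 3.2, 3.3 and 4.1, at $\lambda_n$ the matrix $C$ has rank one and is within $O_p(n^{-1/4})$ of $W_1Z_*W_2$. Let $u,v$ be its singular vectors. The weights have condition number $O_p(n^{1/8})$, so in the original coordinates $W_1^{-1}uu^\top W_1$ and $W_2^{-1}vv^\top W_2$ converge in probability to $\Pi$. The terms of $M_r$ carrying a factor $\lambda_n$ are $O_p(\lambda_nn^{1/2})=o_p(1)$. With $\Pi^\perp=I-\Pi$, formulas (7) and (9) of [6] therefore show that $M_r$ converges in probability to
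$$M=\Sigma-(I\otimes\Pi^\perp)\Sigma(\Pi\otimes I)-(\Pi^\perp\otimes I)\Sigma(I\otimes\Pi+\Pi\otimes\Pi)=\frac1{16}\begin{pmatrix}4&0&0&0\\0&0&-1&1\\0&-1&0&1\\0&0&0&4\end{pmatrix}.$$

The diagonal of $M^{-1}\Sigma$ is $(1,5/4,5/4,1)$, so the closed form at $\lambda_n$ tends to $9/2$. At $\lambda=0$ it equals $4$, and the residual is minimal there. With this expression we would have $\mathrm{BIC}_0<\mathrm{BIC}_{\lambda_n}$ with probability tending to one, although $0\in\Omega_+$.

## 6 Conclusion

We have proved the BIC consistency theorem of Shang, Kong and Ma directly from the optimality condition of the model. The proof uses a two-sided bound on the residual, the nonexpansiveness of a proximal map and one dimension count. It needs neither a formula for the degrees of freedom nor Bach's consistency theorem. The same optimality condition also shows that a minimizer of BIC is consistent and has the true rank with probability tending to one.
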